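# Levitin–Polyak well-posedness of generalized mixed variational inequalities: counterexamples and a short proof of a corrected equivalence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Xia and Yao stated that a monotone generalized mixed variational inequality in a reflexive Banach space, its inclusion problem and its fixed point problem are simultaneously Levitin–Polyak well-posed. We show that all four implications in this statement are false under its hypotheses, and we give a short proof of a corrected theorem. Suppose in addition that the operator has convex values. Then well-posedness of the inclusion problem, or of the fixed point problem, implies that of the inequality. The converses hold if the constraint set is bounded or the space is finite-dimensional, and they hold without this restriction for a relaxed notion of approximating sequence. The convex functional need only be continuous at a feasible point. The fixed point problem is treated in uniformly convex, $q$-uniformly smooth spaces. One resolvent estimate covers strong, weak and generalized well-posedness together.

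*Mathematics Subject Classification.* 49J40, 49K40, 47H05.

*Key words and phrases.* Mixed variational inequality, inclusion problem, fixed point problem, Levitin–Polyak well-posedness, maximal monotone operator.

## 1. Introduction

A minimization problem is well-posed in the sense of Tykhonov [15] if it has exactly one minimizer and all minimizing sequences tend to it. Levitin and Polyak [9] also admitted sequences that are only asymptotically feasible; we abbreviate their notion by LP. Lemaire [8] compared the well-posedness of minimization, inclusion and fixed point problems.

Fang, Huang and Yao [6] took up this comparison for mixed variational inequalities in Hilbert spaces, and Ceng and Yao [5] allowed set-valued operators. Li and Xia [10] considered the LP notion for compact-valued operators in Banach spaces. In 2016, Ceng, Xia and Yao [4] replaced compactness by local boundedness and weak closedness. Their main result [4, Theorems 4.4, 4.5, 5.8 and 5.9] asserts that LP well-posedness of the inequality is equivalent to that of the inclusion problem, and to that of the fixed point problem.

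**That result cannot be proved as stated, because each of its four implications is false.** A diagonal operator on $\ell^2$ refutes the two implications that start from the inequality. An operator on $\mathbf R^3$ with nonconvex values refutes the other two. In both examples the convex functional is zero.

We therefore prove a corrected theorem. We require the operator to have convex values, which is automatic for single-valued operators and for subdifferentials. We weaken differentiability of the functional to continuity at one feasible point. For the fixed point problem we assume, as in [4], uniform convexity and $q$-uniform smoothness. Under these hypotheses we obtain the following.

1. LP well-posedness of the inclusion problem, or of the fixed point problem, is equivalent to well-posedness of the inequality with the tolerance $\epsilon_n$ replaced by $\epsilon_n(1+\|x_n-y\|)$. In particular, it implies LP well-posedness of the inequality (Theorems 4.4 and 5.2).
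2. If the constraint set is bounded or the space is finite-dimensional, the full equivalence holds with the definitions of [4] unchanged (Theorem 6.2).

The examples show that neither convexity of the values nor the restriction in the second statement can be omitted. The metric characterizations [4, Theorems 3.5 and 3.6] are correct, and we include a short proof of both at full strength.

The equivalences all come from Lemma 4.2. Its resolvent step is modelled on the Brøndsted–Rockafellar theorem [1] in the form given for maximal monotone operators by Torralba [14] and by Burachik and Svaiter [3]. The device of shrinking an unbounded sequence towards a solution is already used in [4]. The relaxed tolerance is taken from Gariboldi, Ochal, Sofonea and Tarzia [7], who used it to characterize convergence to the solution for strongly monotone Lipschitz operators in Hilbert spaces. No result of [4] is used in our proofs.

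## 2. Preliminaries

Throughout, $X$ is a real reflexive Banach space, $K\subset X$ is closed and convex, and $F:X\to2^{X^*}$ has nonempty values. The functional $\phi:X\to\mathbf R\cup\{+\infty\}$ is convex and lower semicontinuous, with $K\cap\operatorname{dom}\phi\neq\emptyset$. Let $\delta_K$ be the indicator function of $K$ and $N_K=\partial\delta_K$ its normal cone. Put

$$\psi=\phi+\delta_K,\qquad M=F+\partial\phi,\qquad T=F+\partial\psi,$$

$$g(x,u;y)=\langle u,x-y\rangle+\phi(x)-\phi(y).$$

We consider the two problems

- $\mathrm{GMVI}(F,\phi,K)$: find $x\in K\cap\operatorname{dom}\phi$ such that some $u\in F(x)$ satisfies $g(x,u;y)\le0$ for all $y\in K$;
- $\mathrm{IP}(T,K)$: find $x\in K$ with $0\in T(x)$.

We call them GMVI and IP. By the definition of the subdifferential,

$$h\in u+\partial\psi(x)\iff x\in K\cap\operatorname{dom}\phi\ \text{ and }\ g(x,u;y)\le\langle h,x-y\rangle\quad\forall y\in K.\tag{2.1}$$

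Thus both problems have the solution set $S=T^{-1}(0)$.

We shall use the following hypotheses.

- **(H1)** $F$ is monotone, locally bounded and weakly closed.
- **(H2)** $F$ has convex values.
- **(H3)** There is a point $c\in K\cap\operatorname{int}\operatorname{dom}\phi$.

Hypothesis (H1) is that of [4]. Of weak closedness we use only that $x_n\to x$, $u_n\rightharpoonup u$ and $u_n\in F(x_n)$ imply $u\in F(x)$. Our counterexamples have graphs that are closed even in the product of the weak topologies. Recall that $\phi$ is continuous and subdifferentiable on $\operatorname{int}\operatorname{dom}\phi$. Hypothesis (H3) holds for the differentiable functionals of [4, Theorems 4.5 and 5.9].

We need three classical facts. Here $Jx=\{j\in X^*:\langle j,x\rangle=\|x\|^2=\|j\|^2\}$ is the duality mapping.

**Proposition 2.1** (Rockafellar [11, 12]; see also [13] for arbitrary reflexive norms).

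(i) *The subdifferential of a proper convex lower semicontinuous functional is maximal monotone.*

(ii) *If $A,B:X\to2^{X^*}$ are maximal monotone and $\operatorname{dom}B$ meets $\operatorname{int}\operatorname{dom}A$, then $A+B$ is maximal monotone.*

(iii) *If $A$ is maximal monotone, then $A+J$ is surjective.*

The next consequence is standard (cf. [2]).

**Proposition 2.2.** *Assume* (H1)–(H3). *Then $T=M+N_K$, and $T$ is maximal monotone. Moreover, for every $a\in X$ and $t>0$ there are $z\in K$ and $h\in T(z)$ with*

$$\|h\|=t\|a-z\|,\qquad\langle h,a-z\rangle=t\|a-z\|^2.\tag{2.2}$$

*Proof.* Let $u\notin F(x)$. Since $F(x)$ is closed and convex, some $d\in X$ satisfies $\langle v-u,d\rangle<0$ for all $v\in F(x)$. Choose $v_n\in F(x+d/n)$. By (H1), a subsequence converges weakly to a point of $F(x)$, so $\langle v_n-u,d/n\rangle<0$ for some $n$. Hence $F$ is maximal monotone.

By Proposition 2.1(i) and (ii), so are $M$ and $M+N_K$. The latter is contained in the monotone operator $T$, and therefore equals $T$. Proposition 2.1(iii), applied to $t^{-1}T(a+\cdot)$, gives $z$ and $h\in T(z)\cap tJ(a-z)$. This is (2.2). □

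## 3. Levitin–Polyak well-posedness of the inequality

In all conditions on sequences, finitely many initial terms may be disregarded.

**Definition 3.1.** A sequence $\{x_n\}\subset\operatorname{dom}\phi$ is *LP approximating for* GMVI if there are $u_n\in F(x_n)$ and $0<\epsilon_n\to0$ such that

$$d(x_n,K)\le\epsilon_n,\qquad g(x_n,u_n;y)\le\epsilon_n\quad\forall y\in K.\tag{3.1}$$

It is *relaxed approximating* if, in place of (3.1),

$$d(x_n,K)\le\epsilon_n,\qquad g(x_n,u_n;y)\le\epsilon_n(1+\|x_n-y\|)\quad\forall y\in K.\tag{3.2}$$

The first notion is equivalent to [4, Definition 3.1] with $\alpha=0$. The second is the set-valued form of [7, Definition 20].

**Definition 3.2.** A problem with solution set $S$ is *strongly (weakly) well-posed* for a class of sequences if $S$ is a single point and every sequence of the class converges strongly (weakly) to it. It is so *in the generalized sense* if $S\ne\emptyset$ and every sequence of the class has a subsequence converging strongly (weakly) to a point of $S$. According to the class, we speak of *LP* or *relaxed* well-posedness.

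There are thus four senses of well-posedness. **A statement that names no sense is asserted for each of the four, with the same sense throughout.** Since (3.1) implies (3.2), relaxed well-posedness of GMVI implies its LP well-posedness.

We first settle the metric characterizations, which are not needed later. Let $\alpha:X\to[0,\infty)$ be continuous and positively homogeneous of degree $p>1$. Define

$$\Omega_\alpha(\epsilon)=\{x\in\operatorname{dom}\phi:\ d(x,K)\le\epsilon,\ \ \exists u\in F(x)\ \forall y\in K:\ g(x,u;y)\le\alpha(x-y)+\epsilon\}.$$

*LP $\alpha$-well-posedness* refers to the $\alpha$-approximating sequences, namely those with $x_n\in\Omega_\alpha(\epsilon_n)$ for some $0<\epsilon_n\to0$. Let $\mu$ denote Kuratowski's measure of noncompactness.

**Theorem 3.3.** *Let $F$ be locally bounded and weakly closed. Then* GMVI *is strongly LP $\alpha$-well-posed if and only if $\Omega_\alpha(\epsilon)\neq\emptyset$ for all $\epsilon>0$ and $\operatorname{diam}\Omega_\alpha(\epsilon)\to0$ as $\epsilon\to0$. The same holds in the generalized sense with $\mu$ in place of the diameter.*

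*Proof.* Assume well-posedness. Then $S$ is a single point (respectively, nonempty and compact) and lies in every $\Omega_\alpha(\epsilon)$. The number $\rho(\epsilon)=\sup\{d(x,S):x\in\Omega_\alpha(\epsilon)\}$ tends to $0$, since otherwise some $\alpha$-approximating sequence would stay away from $S$. The diameter (respectively, the measure $\mu$) of $\Omega_\alpha(\epsilon)$ is at most $2\rho(\epsilon)$.

Conversely, the stated conditions imply that $\alpha$-approximating sequences exist and are Cauchy (respectively, totally bounded). The diameter condition also allows at most one solution. It remains to show that a strong limit $x$ of such a sequence lies in $S$.

A subsequence of the associated $u_n$ converges weakly to some $u\in F(x)$. Passing to the limit gives $x\in K\cap\operatorname{dom}\phi$ and $g(x,u;y)\le\alpha(x-y)$ for all $y\in K$. Replace $y$ by $x+t(y-x)$, where $0<t<1$. Convexity yields $g(x,u;y)\le t^{p-1}\alpha(x-y)$, and we let $t\to0$. □

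**Remark 3.4.** This gives [4, Theorems 3.5 and 3.6], and shows that monotonicity is superfluous in the former. The last step is the one used for [4, Theorem 6.3].

## 4. Links with the inclusion problem

**Definition 4.1** (see [4, 10]). A sequence $\{z_n\}$ is *LP approximating for* IP if there are $h_n\in T(z_n)$ with $\|h_n\|\to0$. Such a sequence automatically lies in $K$.

**Lemma 4.2.** *Assume* (H1)–(H3). *Let $x^*\in S$, let $\{x_n\}$ be relaxed approximating, and let $\theta_n\in[0,1]$ be such that*

$$a_n=x^*+\theta_n(x_n-x^*)$$

*is bounded. Then there is an LP approximating sequence $\{z_n\}$ for* IP *with $\|z_n-a_n\|\to0$.*

*Proof.* Take $u_n,\epsilon_n$ from (3.2), and $z_n,h_n$ from (2.2) with $a=a_n$ and $t=\sqrt{\epsilon_n}$. Since $0\in T(x^*)$, monotonicity gives

$$\langle h_n,x^*-z_n\rangle\le0.\tag{4.1}$$

Hence $\langle h_n,a_n-z_n\rangle\le\langle h_n,a_n-x^*\rangle$, and (2.2) yields $\|a_n-z_n\|\le\|a_n-x^*\|$. So $\{z_n\}$ is bounded and $\|h_n\|\to0$.

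Write $h_n=b_n+k_n$ with $b_n\in M(z_n)$ and $k_n\in N_K(z_n)$. Fix $y\in\operatorname{int}\operatorname{dom}\phi$ and $b\in M(y)$. Since $M$ is monotone and $\langle k_n,z_n-c\rangle\ge0$,

$$\langle b_n,y-c\rangle\le\langle b,y-z_n\rangle+\langle h_n,z_n-c\rangle.$$

The right side is bounded in $n$, and $y-c$ ranges over a neighborhood of $0$. By the uniform boundedness principle $\{b_n\}$ is bounded, and hence so is $\{k_n\}$.

Monotonicity of $F$ and the subgradient inequality for $\phi$ give $\langle b_n,x_n-z_n\rangle\le g(x_n,u_n;z_n)$. The definition of $N_K$ gives $\langle k_n,x_n-z_n\rangle\le\|k_n\|\,d(x_n,K)$. Adding these and using (3.2), we get

$$\langle h_n,x_n-z_n\rangle\le\epsilon_n\bigl(1+\|k_n\|+\|x_n-z_n\|\bigr).\tag{4.2}$$

Now add $\theta_n$ times (4.2) to $1-\theta_n$ times (4.1):

$$\sqrt{\epsilon_n}\,\|a_n-z_n\|^2=\langle h_n,a_n-z_n\rangle\le\epsilon_n\bigl(1+\|k_n\|+\|a_n-x^*\|+\|x^*-z_n\|\bigr).$$

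The last factor is bounded, so $\|a_n-z_n\|\to0$. □

The next proposition serves for both the inclusion and the fixed point problem.

**Proposition 4.3.** *Assume* (H1)–(H3), *and let $r:X\to[0,+\infty]$ have the following properties:*

(P1) *every sequence with $r(x_n)\to0$ is relaxed approximating;*

(P2) *$r(z_n)\to0$ for every bounded LP approximating sequence $\{z_n\}$ for* IP.

*Then* GMVI *is relaxed well-posed if and only if it is well-posed for the sequences with $r(x_n)\to0$.*

*Proof.* Necessity follows from (P1). For sufficiency, fix $x^*\in S$ and let $\{x_n\}$ be relaxed approximating.

Suppose that $\|x_n-x^*\|\to\infty$ along a subsequence. For $m\in\mathbf N$, apply Lemma 4.2 to that subsequence with $\theta_n=m/\|x_n-x^*\|$. By (P2), a sufficiently late term $\zeta_m$ of the resulting sequence satisfies

$$\|\zeta_m-x^*\|>m-1,\qquad r(\zeta_m)<1/m.$$

Then $r(\zeta_m)\to0$, but $\{\zeta_m\}$ has no weakly convergent subsequence. This contradicts well-posedness.

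So $\{x_n\}$ is bounded. Lemma 4.2 with $\theta_n=1$, together with (P2), gives $z_n$ such that $r(z_n)\to0$ and $\|x_n-z_n\|\to0$. The required convergence passes from $\{z_n\}$ to $\{x_n\}$. □

**Theorem 4.4.** *Assume* (H1)–(H3). *Then* IP *is LP well-posed if and only if* GMVI *is relaxed well-posed. In that case* GMVI *is LP well-posed.*

*Proof.* Apply Proposition 4.3 to $r(x)=d(0,T(x))$, with $d(0,\emptyset)=+\infty$. Property (P1) follows from (2.1), and (P2) holds by definition. □

We now show that both implications of [4] between GMVI and IP fail in their original form.

**Example 4.5.** Let $X=K=\ell^2$, with unit vectors $e_n$. Let $\phi=0$, and let $F=A$ be the bounded linear operator with $Ae_n=e_n/n$. Then (H1)–(H3) hold and $S=\{0\}$.

If $\langle Ax_n,x_n-y\rangle\le\epsilon_n$ for all $y\in X$, then $Ax_n=0$, so $x_n=0$. Thus GMVI is LP well-posed in all four senses. However, $z_n=\sqrt n\,e_n$ satisfies $\|Az_n\|\to0$ and $\|z_n\|\to\infty$, so IP is LP well-posed in none of them. This refutes [4, Theorem 4.4].

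**Example 4.6.** Let $X=\mathbf R^3$ be Euclidean, $\phi=0$ and $K=\{\xi:\xi_1\ge0,\ \xi_2\ge0\}$. Put

$$B\xi=(-\xi_2,\xi_1,0),\qquad p_m=(m,-1/m,0),\qquad D=\{0\}\cup\{p_m:m\ge1\}.$$

Let $F(\xi)$ consist of the vectors $B\xi+\sigma e_3$ for which

$$\sigma=1\text{ and }\xi_3\ge0,\qquad\text{or}\qquad\sigma=-1\text{ and }\xi_3\le0,\qquad\text{or}\qquad\sigma=0\text{ and }\xi\in D.$$

This operator has nonempty values and is locally bounded. Its graph is a union of three closed sets. It is monotone, because $B$ is skew and $\sigma e_3$ is always a subgradient of $\xi\mapsto|\xi_3|$. So (H1) and (H3) hold.

Normal vectors to $K$ have third coordinate $0$, and $K\cap D=\{0\}$. Hence $d(0,T(\xi))\ge1$ for $\xi\ne0$, while $0\in T(0)$. Every LP approximating sequence for IP is therefore eventually $0$, and IP is LP well-posed in all four senses.

On the other hand, $d(p_m,K)=1/m$, and $Bp_m=(1/m,m,0)\in F(p_m)$ satisfies

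$$g(p_m,Bp_m;\eta)=-\eta_1/m-m\eta_2\le0\quad\forall\eta\in K.\tag{4.3}$$

So $\{p_m\}$ is LP approximating for GMVI, and $\|p_m\|\to\infty$. Thus GMVI is LP well-posed in none of the four senses. This refutes [4, Theorems 4.5 and 4.7].

**Remark 4.7.** Three steps in [4] are invalid. A weak limit of points at distance $1$ from $x^*$ is assumed to differ from $x^*$. Strong convergence of a bounded sequence is inferred by examining only its strongly convergent subsequences. Finally, in the Minty-type lemma [4, Proposition 2.7], the element $u\in F(x)$ that is constructed depends on the test point $y$.

## 5. Links with the fixed point problem

Fix $\lambda>0$. In this section we assume

- **(H4)** $X$ is uniformly convex and $q$-uniformly smooth, where $1<q\le2$.

The second condition means that the modulus of smoothness is $O(\tau^q)$; no space of dimension at least two has this property for $q>2$. Let $J_q$ be the derivative of $\|\cdot\|^q/q$. It is monotone and has two standard properties [16]:

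(a) there is $L>0$ with $\|J_qx-J_qy\|\le L\|x-y\|^{q-1}$ for all $x,y\in X$;

(b) for bounded sequences, $\langle J_qx_n-J_qy_n,x_n-y_n\rangle\to0$ implies $\|x_n-y_n\|\to0$.

The mapping $\Pi=(J_q+\lambda\partial\psi)^{-1}:X^*\to K$ is well defined, since $\Pi(w)$ is the unique minimizer of $\|\cdot\|^q/q+\lambda\psi-\langle w,\cdot\rangle$. By definition,

$$y=\Pi(J_qx-\lambda u)\iff\lambda^{-1}(J_qx-J_qy)\in u+\partial\psi(y).\tag{5.1}$$

Hence the fixed point problem

- FP: find $x\in K$ with $x\in\Pi(J_qx-\lambda F(x))$

also has the solution set $S$.

**Definition 5.1** (see [4]). A sequence $\{x_n\}$ is *LP approximating for* FP if there are $u_n\in F(x_n)$ such that $y_n=\Pi(J_qx_n-\lambda u_n)$ satisfies

$$\|x_n-y_n\|\to0,\qquad g(x_n,u_n;y_n)\to0.$$

The further requirement $d(x_n,K)\to0$ of [4] is automatic, since $y_n\in K$.

**Theorem 5.2.** *Assume* (H1)–(H4). *Then the following are equivalent:*

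(i) FP *is LP well-posed;*

(ii) IP *is LP well-posed;*

(iii) GMVI *is relaxed well-posed.*

*Each of them implies that* GMVI *is LP well-posed.*

*Proof.* Definition 5.1 says that $r(x_n)\to0$, where

$$r(x)=\inf\{\|x-y\|+|g(x,u;y)|:\ u\in F(x),\ y=\Pi(J_qx-\lambda u)\}.$$

By Proposition 4.3 and Theorem 4.4, it suffices to check (P1) and (P2). Given $x_n$ and $u_n$, put $y_n=\Pi(J_qx_n-\lambda u_n)$ and $f_n=\lambda^{-1}(J_qx_n-J_qy_n)$. By (5.1) and (2.1),

$$g(y_n,u_n;y)\le\langle f_n,y_n-y\rangle\quad\forall y\in K.\tag{5.2}$$

(P1). Let $x_n,u_n$ be as in Definition 5.1. Then $\|f_n\|\to0$ by (a). For $y\in K$,

$$\begin{aligned}g(x_n,u_n;y)&=g(x_n,u_n;y_n)+g(y_n,u_n;y)\\&\le g(x_n,u_n;y_n)+\|f_n\|\bigl(\|y_n-x_n\|+\|x_n-y\|\bigr).\end{aligned}$$

This gives (3.2).

(P2). Let $\{x_n\}$ be bounded, with $u_n\in F(x_n)$, $h_n\in u_n+\partial\psi(x_n)$ and $\|h_n\|\to0$. Taking $y=x_n$ in (5.2) and $y=y_n$ in (2.1), we obtain

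$$0\le\langle f_n,x_n-y_n\rangle\le g(x_n,u_n;y_n)\le\|h_n\|\,\|x_n-y_n\|.\tag{5.3}$$

Also $\lambda\langle f_n,x_n-y_n\rangle\ge(\|y_n\|^{q-1}-\|x_n\|^{q-1})(\|y_n\|-\|x_n\|)$. Since $q>1$, (5.3) forces $\{y_n\}$ to be bounded. So all terms of (5.3) tend to $0$, and (b) gives $\|x_n-y_n\|\to0$. Thus $r(x_n)\to0$. □

In the next two examples $q=2$, $\Pi$ is the metric projection onto $K$, and $\lambda>0$ is arbitrary.

**Example 5.3.** In Example 4.5, take $x_n=\sqrt n\,e_n$. Then $\|x_n-y_n\|=\lambda/\sqrt n$ and $g(x_n,Ax_n;y_n)=\lambda/n$. So FP is LP well-posed in none of the four senses, although GMVI is LP well-posed in all of them. This refutes [4, Theorem 5.8].

**Example 5.4.** In Example 4.6, let $\{x_n\}$ be LP approximating for FP, with $u_n=Bx_n+\sigma_ne_3$. The third coordinate of $x_n-y_n$ is $\lambda\sigma_n$. So eventually $\sigma_n=0$ and $x_n\in D$.

Suppose that $x_n=p_{m_n}$ along a subsequence. Then $m_n\to\infty$, because $d(x_n,K)\to0$. For large $n$ we have $y_n=(m_n-\lambda/m_n,0,0)$, and (4.3) gives

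$$g(x_n,u_n;y_n)=-1+\lambda/m_n^2\to-1,$$

a contradiction. Hence $x_n=0$ eventually. So FP is LP well-posed in all four senses, although GMVI is LP well-posed in none. This refutes [4, Theorems 5.9 and 5.12].

## 6. Conditions for equivalence and for well-posedness

We finish with two situations in which the relaxed tolerance is unnecessary.

**Lemma 6.1.** *Assume* (H1)–(H3), *and let $K$ be bounded or $X$ be finite-dimensional. If $S$ is nonempty and bounded, then every relaxed approximating sequence is bounded, and all its weak subsequential limits lie in $S$.*

*Proof.* Suppose that $h_n\in T(z_n)$, $\|h_n\|\to0$ and $z_n\rightharpoonup z$. Monotonicity gives $\langle h,y-z\rangle\ge0$ whenever $h\in T(y)$, so $z\in S$ by maximality. By Lemma 4.2 with $\theta_n=1$, it now suffices to prove boundedness.

This is clear if $K$ is bounded. Let $\dim X<\infty$ and $x^*\in S$, and suppose that $\|x_n-x^*\|\to\infty$ along a subsequence. For each $m$, Lemma 4.2 with $\theta_n=m/\|x_n-x^*\|$ gives a sequence with a cluster point in $S$ at distance $m$ from $x^*$. This contradicts the boundedness of $S$. □

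**Theorem 6.2.** *Assume* (H1)–(H3), *and let $K$ be bounded or $X$ be finite-dimensional. Then* GMVI *is LP well-posed if and only if* IP *is LP well-posed. Under* (H4), *both are equivalent to the LP well-posedness of* FP.

*Proof.* By Theorems 4.4 and 5.2, we need only show that LP well-posedness of GMVI implies relaxed well-posedness.

If $K$ is bounded, the factor $1+\|x_n-y\|$ in (3.2) is bounded uniformly in $n$ and $y\in K$. The two classes of sequences then coincide.

Let $\dim X<\infty$. Every sequence in $S$ is LP approximating, so the nonempty set $S$ is bounded. Lemma 6.1 now gives the required convergence. □

**Corollary 6.3.** *Assume* (H1)–(H3), *and let $K$ be bounded or $X$ be finite-dimensional. Then* GMVI *is weakly LP well-posed if and only if it has a unique solution.*

*Proof.* Necessity is part of the definition, and sufficiency follows from Lemma 6.1. □

**Remark 6.4.** For bounded $K$, the implications from GMVI to IP and to FP use only (P1), so they need none of (H1)–(H3). Examples 4.5 and 5.3 show that the restriction on $K$ or $X$ cannot be deleted from Theorem 6.2. Examples 4.6 and 5.4 show the same for (H2).

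**Remark 6.5.** According to [4, Theorem 6.1], under (H1) and uniform continuity of $\phi$, unique solvability implies both strong and weak LP well-posedness. Neither conclusion holds in general. Let $A$ be as in Example 4.5.

If $F=A$, $\phi=0$ and $K$ is the closed unit ball, then $S=\{0\}$. The sequence $\{e_n\}$ satisfies (3.1) with $\epsilon_n=2/n$, but it does not converge strongly.

If $F=0$, $\phi(x)=\|Ax\|$ and $K=\ell^2$, then again $S=\{0\}$. The sequence $\{\sqrt n\,e_n\}$ satisfies (3.1) with $\epsilon_n=1/\sqrt n$, but it does not converge weakly.

## References

[1] A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc. **16** (1965), 605–611.

[2] F. E. Browder, *Nonlinear maximal monotone operators in Banach space*, Math. Ann. **175** (1968), 89–113.

[3] R. S. Burachik and B. F. Svaiter, *ε-enlargements of maximal monotone operators in Banach spaces*, Set-Valued Anal. **7** (1999), 117–132.

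[4] L. C. Ceng, F. Q. Xia and J. C. Yao, *Levitin-Polyak well-posedness of noncompact generalized mixed variational inequalities in reflexive Banach spaces*, Pure Appl. Funct. Anal. **1** (2016), 475–503.

[5] L. C. Ceng and J. C. Yao, *Well-posedness of generalized mixed variational inequalities, inclusion problems and fixed-point problems*, Nonlinear Anal. **69** (2008), 4585–4603.

[6] Y. P. Fang, N. J. Huang and J. C. Yao, *Well-posedness of mixed variational inequalities, inclusion problems and fixed point problems*, J. Global Optim. **41** (2008), 117–133.

[7] C. Gariboldi, A. Ochal, M. Sofonea and D. A. Tarzia, *A convergence criterion for elliptic variational inequalities*, arXiv:2309.04805 (2023).

[8] B. Lemaire, *Well-posedness, conditioning and regularization of minimization, inclusion and fixed-point problems*, Pliska Stud. Math. Bulgar. **12** (1998), 71–84.

[9] E. S. Levitin and B. T. Polyak, *Convergence of minimizing sequences in conditional extremum problems*, Soviet Math. Dokl. **7** (1966), 764–767.

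[10] X. B. Li and F. Q. Xia, *Levitin-Polyak well-posedness of a generalized mixed variational inequality in Banach spaces*, Nonlinear Anal. **75** (2012), 2139–2153.

[11] R. T. Rockafellar, *On the maximal monotonicity of subdifferential mappings*, Pacific J. Math. **33** (1970), 209–216.

[12] R. T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. **149** (1970), 75–88.

[13] S. Simons and C. Zălinescu, *Fenchel duality, Fitzpatrick functions and maximal monotonicity*, J. Nonlinear Convex Anal. **6** (2005), 1–22.

[14] D. Torralba, *Convergence épigraphique et changements d'échelle en analyse variationnelle et optimisation*, Thèse, Université Montpellier II, 1996.

[15] A. N. Tykhonov, *On the stability of the functional optimization problem*, USSR J. Comput. Math. Math. Phys. **6** (1966), 631–634.

[16] Z. B. Xu and G. F. Roach, *Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces*, J. Math. Anal. Appl. **157** (1991), 189–210.
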